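\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\order}{\mathcal{O}}
\newcommand{\otil}{\widetilde{\mathcal{O}}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\gapmin}{\Delta_{\min}}
\newcommand{\optpi}{\mathring{\pi}}
\newcommand{\hq}{\widehat{q}}
\newcommand{\hl}{\widehat{\ell}}
\newcommand{\hP}{\widehat{P}}
\newcommand{\hQ}{\widehat{Q}}
\newcommand{\hV}{\widehat{V}}
\newcommand{\inner}[1]{\left\langle #1\right\rangle}
\newcommand{\EstReg}{\textnormal{\textsc{EstReg}}}
\newcommand{\Bias}{\textnormal{\textsc{Bias}}}
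\newcommand{\Err}{\textnormal{\textsc{Err}}}

\title{The best of both worlds without restarts:\\
a short proof for episodic MDPs with unknown transition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the theorem of \citet{jhl21} that, in an episodic Markov Decision Process with unknown transition, one learner can have $\otil(\sqrt T)$ regret against adversarial losses and polylogarithmic regret against (almost) stochastic ones.
We give a short, self-contained proof for both full-information and bandit feedback, with equal or better dependence on every parameter.
The proof uses a simpler learner: a single run of log-barrier Follow-the-Regularized-Leader on estimated advantages, with no epochs, bonuses, or upper occupancy bounds.
Its regret against any deterministic policy is $\otil(L|S|\sqrt{|A|D})$, where $D$ is the expected number of episodes in which it departs from that policy.
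The two worlds correspond to two ways of bounding $D$.
\end{abstract}

\section{Introduction}

We consider a learner who interacts for $T$ episodes with a Markov Decision Process (MDP) with state set $S$, action set $A$, and horizon $L$.
The transition is fixed and unknown, the losses may change between episodes, and performance is measured by the regret against a fixed policy.

Adversarial losses allow $\otil(\sqrt T)$ regret \citep{rm19,jin20}, and stochastic losses allow gap-dependent $\order(\log T)$ regret \citep{sj19}.\footnote{The notation $\order(\cdot)$ hides absolute constants, and $\otil(\cdot)$ also hides logarithmic factors.}
The \emph{best-of-both-worlds} problem asks for one learner with both kinds of guarantee.
\citet{jl20} solved it for a known transition.
The main theorem of \citet{jhl21} solves it for an unknown transition, under full-information and under bandit feedback.

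Their proof is long.
The learner restarts Follow-the-Regularized-Leader (FTRL) whenever a visit count doubles, subtracts bonuses, divides observed losses by upper occupancy bounds, and uses a different regularizer for each type of feedback.
The analysis needs a four-term decomposition of the estimation error, a second-order expansion of differences of occupancy measures, and six self-bounding quantities, each with its own lemma.

In this work, we prove the theorem without these devices.
We take the theorem to assert that a learner with the stated bounds exists.
Part of the simplification lies in choosing a simpler learner, and we make no claim about the original algorithm.
Ours needs no additional input and, like the original, solves one convex program of polynomial size per episode.
Against every deterministic policy $\pi$ it satisfies
\[
\Reg_T(\pi)=\order\Big(L|S|\sqrt{|A|\,D(\pi)}\,\log(T|S||A|)\Big),
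\]
where $D(\pi)$ is the expected number of episodes in which some action differs from that of $\pi$.
The adversarial bound is the case $D(\pi)\le T$.
In the stochastic world each departure from the optimal policy has a cost, so the inequality bounds the regret in terms of itself.
The same lemmas give the sharper full-information bound, which has a single logarithm and individual gaps.
Beyond elementary inequalities, the only outside result we use is the Chernoff bound.

\paragraph{Techniques}
The proof has three steps.
First, we feed FTRL an estimated advantage function.
Such a function is orthogonal to the occupancy measure of the current policy under \emph{every} transition.
FTRL can therefore run once over a shrinking confidence set.
What remains of the regret is a nonnegative Bellman residual, which is paid only in episodes where the learner departs from $\pi$.

Second, under bandit feedback we divide an observed loss by the FTRL iterate itself.
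To keep the estimate optimistic, we multiply it by the ratio of the lower to the upper confidence bound for each transition that led to it.
The bias is then a ratio of just two occupancy measures, whereas an upper occupancy bound involves a different transition for every state.

Third, we compare the square roots of occupancy measures, that is, we use the Hellinger distance.
The triangle inequality carries the error from one layer to the next with no second-order terms.
The squared errors have a polylogarithmic sum, so the Cauchy--Schwarz inequality yields the factor $\sqrt{D(\pi)}$.

\paragraph{Related work}
Several later papers prove best-of-both-worlds bounds with unknown transition.
\citet{jin23} allow corrupted transitions.
\citet{ito25} treat aggregate feedback, and shorten the FTRL analysis by estimating advantages directly.
Both keep epochs and upper occupancy bounds.
\citet{dwz23} use policy optimization with dilated bonuses and with upper and lower occupancy bounds.
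They obtain $\otil(L^2|S|\sqrt{|A|T})$ and $\order(L^4|S|^2|A|\log^2T/\gapmin)$ regret, where $\gapmin$ is the smallest gap, and \citet{lty26} add data-dependent guarantees to this approach.
Our bandit bounds are smaller than these two by factors of $L$ and $L^2$ respectively.

Many of our ingredients are borrowed.
Optimizing over all plausible occupancy measures is due to \citet{rm19} and \citet{jin20}.
That advantages have a self-bounding second moment is the loss-shifting insight of \citet{jhl21}.
Evaluating a policy under lower confidence bounds is the optimistic transition of \citet{jin23}.
The adaptive log-barrier and the self-bounding argument come from bandits \citep{wl18,zs21,ito21}.
The identity behind Lemma~\ref{lem:decomp} is standard in policy optimization \citep{cai20,shani20}, and \citet{dwz23} already weight errors by the positive part of a difference of occupancy measures.
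Lemma~\ref{lem:hellinger} is an elementary relative of the Hellinger chain rule used by \citet{foster21}.

Two recent papers attain the minimax adversarial rate $\otil(L\sqrt{|S||A|T})$, which we do not match, and both are technically close to ours.
\citet{zhang26} runs mirror descent over the confidence set on an advantage-type vector built from lower confidence bounds, and measures errors in Hellinger distance.
\citet{lt26} discard the part of a trajectory that follows a poorly estimated transition, and our weight can be seen as a smooth form of that rule.
To our knowledge, the weighted estimator~\eqref{eq:estimator} and the resulting best-of-both-worlds proof are new.

\section{Preliminaries}

The state set $S$ is a disjoint union of nonempty layers $S_0=\{s_0\},S_1,\dots,S_L=\{s_L\}$, and $k(s)$ is the layer of $s$.
In particular $L<|S|$.
For $0\le k<L$ put $X_k=S_k\times A$, and let $X$ be the union of these sets.
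A \emph{triple} $(s,a,s')$ is an element of some $X_k\times S_{k+1}$.
A \emph{transition} assigns to each $(s,a)\in X_k$ a distribution on $S_{k+1}$.
A \emph{sub-transition} assigns nonnegative weights with sum at most one.

The environment fixes in advance a transition $P$ and (possibly random) losses $\ell_1,\dots,\ell_T:X\to[0,1]$, where $T\ge2$.
In episode $t$ the learner picks a policy $\pi_t$, which generates a trajectory from $s^t_0=s_0$ by $a_k^t\sim\pi_t(\cdot|s_k^t)$ and $s_{k+1}^t\sim P(\cdot|s_k^t,a_k^t)$.
Besides the trajectory, the learner sees all of $\ell_t$ (\emph{full information}) or only its values on the trajectory (\emph{bandit feedback}).
Let $\I_t(s,a)$ indicate a visit to $(s,a)$ in episode $t$.
Let $\E_t$ denote expectation given the losses and the first $t-1$ episodes.

\paragraph{Occupancy measures}
For a sub-transition $P'$ and a policy $\pi$, define $q=q^{P',\pi}$ by
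\[
q(s_0)=1,\qquad q(s,a)=q(s)\pi(a|s),\qquad q(s')=\sum_{(s,a)\in X_{k(s')-1}}q(s,a)P'(s'|s,a).
\]
We view $q$ as a vector indexed by $X$.
It is entrywise nondecreasing in $P'$.
With $q^\pi=q^{P,\pi}$ and $q_t=q^{P,\pi_t}$, the regret against $\pi$ is
\[
\Reg_T(\pi)=\E\sum_{t=1}^T\inner{q_t-q^\pi,\ell_t}.
\]

\paragraph{The two worlds}
In the adversarial world the losses are arbitrary, and the benchmark is a maximizer $\optpi$ of $\Reg_T$.
This is an optimal policy for the loss $\E\sum_t\ell_t$, so we may take it to be deterministic.
In the stochastic world we make the same assumption as \citet{jhl21}: for some deterministic policy $\pi^\star$, gaps $\Delta(s,a)>0$ for $a\ne\pi^\star(s)$, and $C\ge0$,
\begin{equation}\label{eq:condition}
\Reg_T(\pi^\star)\ \ge\ \E\sum_{t=1}^T\ \sum_{s,\,a\ne\pi^\star(s)}q_t(s,a)\Delta(s,a)-C.
\end{equation}
Sums of this form range over $(s,a)\in X$, and $\gapmin$ is the smallest of these gaps.
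Examples are i.i.d.\ losses with unique optimal actions, where $C=0$, and corruptions of such losses.

\paragraph{Notation}
Products, quotients, square roots, inequalities, and $[x]_+=\max\{x,0\}$ act entrywise.
A function of $s$ or of $(s,a)$ is extended to pairs or triples by ignoring the other arguments.
We write $(P'V)(s,a)=\sum_{s'}P'(s'|s,a)V(s')$ for a function $V$ on states, and $\|f\|_k$ for the Euclidean norm of $f$ on $X_k$.
We set
\[
\iota=12\ln(T|S||A|),\qquad B=|S||A|\iota,\qquad K=|S|^2|A|\iota^2,
\]
so that $L\le B$ and $LB\le K$.
Finally, for $y_1,\dots,y_n\ge0$ and with $0/0=0$,
\begin{equation}\label{eq:elementary}
\sum_{k<L}\sqrt{|S_k||S_{k+1}|}\le|S|,
\qquad
\sum_{t\le n}\frac{y_t}{\sqrt{y_1+\dots+y_t}}\le2\sqrt{y_1+\dots+y_n}.
\end{equation}
The first inequality follows from AM--GM and the second by telescoping.

\section{Warm-up: FTRL over Advantage Functions}\label{sec:warmup}

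We begin with the part of the argument that does not depend on how the transition is learned.
Suppose that before episode $t$ the learner has a sub-transition $P_t^-$ and a compact convex set $\Omega_t$ of occupancy measures, with $\Omega_1\supseteq\Omega_2\supseteq\cdots$.
Using the log-barrier $\phi(q)=\sum_{(s,a)\in X}\ln(1/q(s,a))\ge0$, the learner computes
\begin{equation}\label{eq:ftrl}
\hq_t=\argmin_{q\in\Omega_t}F_t(q),\qquad
F_t(q)=\sum_{\tau<t}\inner{q,g_\tau}+\frac{\phi(q)}{\eta_t},\qquad
\frac1{\eta_t}=\sqrt{4L^2+\frac1B\sum_{\tau<t}z_\tau},
\end{equation}
and plays $\pi_t(a|s)\propto\hq_t(s,a)$.
Given a loss estimate $\hl_t\ge0$, the learner then evaluates $\pi_t$ backward from $\hV_t(s_L)=0$ and sets
\begin{equation}\label{eq:advantage}
\begin{aligned}
\hQ_t&=\hl_t+P_t^-\hV_t, &\qquad \hV_t(s)&=\sum_a\pi_t(a|s)\hQ_t(s,a),\\
g_t&=\hQ_t-\hV_t, & z_t&=\sum_{(s,a)\in X}\hq_t(s,a)^2g_t(s,a)^2.
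\end{aligned}
\end{equation}
Since $\sum_a\pi_t(a|s)g_t(s,a)=0$ at each state, we have $\langle q^{P',\pi_t},g_t\rangle=0$ for every $P'$.
The regret of FTRL against a point $u$ is thus $-\sum_t\inner{u,g_t}$.
The next lemma, proved in Appendix~\ref{app:ftrl}, bounds it.

\begin{lemma}\label{lem:ftrl}
Suppose that in each episode $t\le n$:
\begin{itemize}
\item[(i)] $\Omega_t$ contains a positive vector, and $\hq_t=q^{\hP_t,\pi_t}$ for some transition $\hP_t\ge P_t^-$;
\item[(ii)] $\E_t\hl_t\le1$, and $\sum_{X_k}\hq_t\hl_t\le1$ for every $k$, whichever trajectory is drawn.
\end{itemize}
Then, for every $t\le n$, every deterministic policy $\pi$, and every $u\in\Omega_n$ with $\phi(u)\le B$:
\begin{itemize}
\item[(a)] $\E_t\hQ_t$ and $\E_t\hV_t$ take values in $[0,L]$;
\item[(b)] $\E_tz_t\le4L^2\sum_{s,\,a\ne\pi(s)}\hq_t(s,a)$;
\item[(c)] $-\sum_{t\le n}\inner{u,g_t}\le2LB+3\sqrt{B\sum_{t\le n}z_t}$.
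\end{itemize}
\end{lemma}

If $P$ were known, we could take $P_t^-=\hP_t=P$ and an unbiased $\hl_t$.
Then $-\inner{q^\pi,\E_tg_t}$ would be the regret of episode $t$, and parts (b) and (c) would control the total by the square root of the number of actions that differ from those of $\pi$.
The lemma, however, lets $\hP_t$ change in every episode.
This is why an unknown transition will not require restarts.

\section{Main Algorithm and Results}\label{sec:algorithm}

It remains to choose $\Omega_t$, $P_t^-$, and $\hl_t$.
Algorithm~\ref{alg:main} collects the choices.

\paragraph{Confidence set}
Let $m_t(s,a)$ and $m_t(s,a,s')$ count visits before episode $t$, and put
\begin{equation}\label{eq:confidence}
\bar P_t(s'|s,a)=\frac{m_t(s,a,s')}{\max\{1,m_t(s,a)\}},\qquad
r_t(s,a)=\sqrt{\frac{\iota}{m_t(s,a)+1}},\qquad
P_t^\pm=\Big[\sqrt{\bar P_t}\pm r_t\Big]_+^2.
\end{equation}
Then $P_t^-\le\bar P_t$ is a sub-transition, and $P_t^+>0$.
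Let $\calP_t$ be the set of transitions $P'$ with $P_\tau^-\le P'\le P_\tau^+$ for all $\tau\le t$, and let
\[
\Omega_t=\{q^{P',\pi}:\ P'\in\calP_t,\ \pi\text{ a policy}\}.
\]
These sets decrease with $t$, and they are compact and convex.
Indeed, when $\calP_t$ is nonempty, $\Omega_t$ consists of the marginals $q(s,a)=\sum_{s'}f(s,a,s')$ of the unit flows $f$ from $s_0$ to $s_L$ that obey the linear constraints $q\max_{\tau\le t}P_\tau^-\le f\le q\min_{\tau\le t}P_\tau^+$.

\paragraph{A weighted loss estimator}
With full information we use $\hl_t=\ell_t$.
With bandit feedback we use
\begin{equation}\label{eq:estimator}
\hl_t(s,a)=\frac{\I_t(s,a)\,\ell_t(s,a)}{\hq_t(s,a)}\ \prod_{j<k(s)}\frac{P_t^-(s^t_{j+1}|s^t_j,a^t_j)}{P_t^+(s^t_{j+1}|s^t_j,a^t_j)}.
\end{equation}
Without the product, this would overestimate the loss wherever $q_t>\hq_t$.
In expectation, the product replaces $P$ by $P\cdot P_t^-/P_t^+$, which lies below every member of $\calP_t$ as long as $P\le P_t^+$.

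\begin{algorithm}[ht]
\caption{Best of both worlds without restarts}\label{alg:main}
For $t=1,\dots,T$:
\begin{enumerate}
\item Form $P_t^\pm$ and $\Omega_t$. If $\Omega_t$ has no positive vector, play the uniform policy in all remaining episodes.
\item Compute $\hq_t$ by~\eqref{eq:ftrl} and play $\pi_t(a|s)\propto\hq_t(s,a)$.
\item Set $\hl_t=\ell_t$ (full information), or define $\hl_t$ by~\eqref{eq:estimator} (bandit feedback).
\item Compute $g_t$ and $z_t$ by~\eqref{eq:advantage}.
\end{enumerate}
\end{algorithm}

\subsection{Best-of-both-worlds Guarantees}

For a deterministic policy $\pi$, let $d_t(\pi)$ be the probability that a trajectory drawn from $P$ and $\pi_t$ contains a pair $(s,a)$ with $a\ne\pi(s)$.
Let $D(\pi)=\E\sum_{t=1}^Td_t(\pi)$.

\begin{theorem}\label{thm:main}
Under either type of feedback, Algorithm~\ref{alg:main} satisfies
\begin{equation}\label{eq:main}
\Reg_T(\pi)\le37\,L|S|\,\iota\sqrt{|A|\,D(\pi)}
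\end{equation}
for every deterministic policy $\pi$.
Hence $\Reg_T(\optpi)\le37L|S|\iota\sqrt{|A|T}$ for all losses.
Under Condition~\eqref{eq:condition}, $\Reg_T(\pi^\star)=\order(U+\sqrt{UC})$ with $U=L^2|S|^2|A|\iota^2/\gapmin$.
\end{theorem}

\begin{theorem}\label{thm:full}
With full information and under Condition~\eqref{eq:condition}, Algorithm~\ref{alg:main} also satisfies $\Reg_T(\pi^\star)=\order(U+\sqrt{UC}+L|S|^2|A|\iota^2)$ with
\[
U=\frac{(L^2|S|^2+L^3|S||A|)\,\iota}{\gapmin}+\sum_{s,\,a\ne\pi^\star(s)}\frac{L^2|S|\,\iota}{\Delta(s,a)}.
\]
\end{theorem}

These results contain the guarantees of both theorems in Section~4.1 of \citet{jhl21}.
We restate those guarantees together with the gap-free term $U_0$, which that paper suppresses in its main text and gives in its Appendices~B and~C.

\begin{corollary}[the bounds of \citealp{jhl21}]\label{cor:jhl}
For each type of feedback, one learner attains the adversarial bound below for all losses, and also $\Reg_T(\pi^\star)=\order(U+\sqrt{UC}+U_0)$ under Condition~\eqref{eq:condition}.
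\begin{itemize}
\item Full information: $\Reg_T(\optpi)=\otil(L|S|\sqrt{|A|T})$, $U_0=L^4|S|^3|A|^2\log^2T$, and
\[
U=\frac{(L^6|S|^2+L^5|S||A|\log(|S||A|))\log T}{\gapmin}+\sum_{s,\,a\ne\pi^\star(s)}\frac{L^6|S|\log T}{\Delta(s,a)}.
\]
\item Bandit feedback: $\Reg_T(\optpi)=\otil\big((L+\sqrt{|A|})|S|\sqrt{|A|T}\big)$, $U_0=L^6|S|^3|A|^3\log^2T$, and
\[
U=\frac{(L^6|S|^2+L^3|S|^2|A|)\log^2T}{\gapmin}+\sum_{s,\,a\ne\pi^\star(s)}\frac{(L^6|S|+L^4|S||A|)\log^2T}{\Delta(s,a)}.
\]
\end{itemize}
\end{corollary}

\begin{proof}
If $T\ge|S||A|$, then $\iota\le24\ln T$ and we compare term by term.
Theorem~\ref{thm:full} gives the stochastic full-information bound, and Theorem~\ref{thm:main} gives the other three.
If $T<|S||A|$, the regret is at most $LT$, which is at most both $L\sqrt{|S||A|T}$ and $L|S||A|=\order(U_0)$.
\end{proof}

\section{Analysis}\label{sec:analysis}

We treat both types of feedback together.
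Fix a deterministic policy $\pi$, and write $d_t=d_t(\pi)$ and $D=D(\pi)$.
Lemmas~\ref{lem:good}, \ref{lem:hellinger}, and~\ref{lem:terms} are proved in Appendix~\ref{app:unknown}.

\paragraph{Good episodes}
To keep the barrier finite, we use the smoothed transition
\[
P^\sharp(s'|s,a)=\Big(1-\frac1T\Big)P(s'|s,a)+\frac{1}{T|S_{k(s)+1}|}.
\]
The occupancy measure $q^\sharp$ of the uniform policy under $P^\sharp$ satisfies $q^\sharp\ge1/(T|S||A|)$.
Call episode $t$ \emph{good} if $P,P^\sharp\in\calP_t$.
The good episodes form an initial segment $1,\dots,\sigma$, and $\sigma\ge1$ because $r_1\ge1$.
Whether $t\le\sigma$ is decided before episode $t$, so $\E_t$ may be inserted in, or removed from, any expected sum over $t\le\sigma$.

\begin{lemma}\label{lem:good}
$\Pr[\sigma<T]\le2/T$.
\end{lemma}

In a good episode $\Omega_t$ contains $q^\pi$ and $q^\sharp$, and $\hq_t=q^{\hP_t,\pi_t}$ for some $\hP_t\in\calP_t$.
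Put $P_t^\circ=P\cdot P_t^-/P_t^+$ and $q_t^\circ=q^{P_t^\circ,\pi_t}$.
Then
\begin{equation}\label{eq:close}
P_t^\circ\le P_t^-\le\hP_t,
\qquad\text{and}\qquad
\big|\sqrt{P'}-\sqrt P\big|\le2r_t\quad\text{for }P'\in\{P_t^\circ,P_t^-,\hP_t\}.
\end{equation}
Indeed, $\sqrt P$ and $\sqrt{\hP_t}$ lie between $\sqrt{P_t^-}$ and $\sqrt{P_t^+}$, which differ by at most $2r_t$, and
\[
\sqrt P-\sqrt{P_t^\circ}=\sqrt{P/P_t^+}\,\Big(\sqrt{P_t^+}-\sqrt{P_t^-}\Big).
\]
Taking the expectation of~\eqref{eq:estimator} as a sum over the paths that lead to $(s,a)$ gives
\begin{equation}\label{eq:mean}
\E_t\hl_t=(1-b_t)\ell_t,\qquad\text{where}\quad
b_t=\begin{cases}0&\text{(full information),}\\ 1-q_t^\circ/\hq_t&\text{(bandit feedback).}\end{cases}
\end{equation}
By~\eqref{eq:close} we have $q_t^\circ\le\hq_t$, so $0\le b_t\le1$.
Moreover $\sum_{X_k}\hq_t\hl_t\le1$.
With full information this holds because $\hq_t$ sums to one on $X_k$.
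With bandit feedback at most one term is nonzero, and that term is at most one.
Lemma~\ref{lem:ftrl} therefore applies with $n=\sigma$.

\paragraph{Regret decomposition}
Let $w_t=[q_t-q^\pi]_+$ and $W=\E\sum_{t=1}^Tw_t$.
In every episode, good or not,
\begin{equation}\label{eq:weights}
w_t\le q_t,\qquad w_t(s,a)=q_t(s,a)\ \text{ if }a\ne\pi(s),\qquad \sum_{X_k}w_t\le d_t\ \text{ for every }k.
\end{equation}
To see the last claim, note that a trajectory that always follows $\pi$ is at least as likely under $\pi$ as under $\pi_t$.
So $w_t(s,a)$ is at most the probability that the learner's trajectory visits $(s,a)$ and departs from $\pi$ somewhere.
These probabilities sum to $d_t$ over $X_k$.

\begin{lemma}\label{lem:decomp}
Let $\beta_t(s,a)=\sqrt{|S_{k(s)+1}|}\;r_t(s,a)$. Then
\[
\Reg_T(\pi)\le
\underbrace{-\E\sum_{t\le\sigma}\inner{q^\pi,g_t}}_{\EstReg}
+\underbrace{\E\sum_{t\le\sigma}\inner{w_t,b_t}}_{\Bias}
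+\underbrace{4L\,\E\sum_{t\le\sigma}\inner{w_t,\beta_t}}_{\Err}
+\,2L.
\]
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:good}, the episodes after $\sigma$ contribute at most $LT\cdot2/T=2L$.
Fix a good episode and let $V=\E_t\hV_t$, which takes values in $[0,L]$.
By~\eqref{eq:advantage} and~\eqref{eq:mean},
\[
\ell_t+PV-V=\E_tg_t+e_t,\qquad\text{where}\quad e_t=b_t\ell_t+(P-P_t^-)V\ge0.
\]
For both $q=q_t$ and $q=q^\pi$, the sum $\inner{q,PV-V}$ telescopes to $-V(s_0)$.
Since also $\inner{q_t,g_t}=0$,
\[
\inner{q_t-q^\pi,\ell_t}=-\inner{q^\pi,\E_tg_t}+\inner{q_t-q^\pi,e_t}\le-\inner{q^\pi,\E_tg_t}+\inner{w_t,e_t}.
\]
Finally, \eqref{eq:close} gives $P-P_t^-\le2\sqrt P\,\big(\sqrt P-\sqrt{P_t^-}\big)\le4r_t\sqrt P$.
Summing over $s'$ with Cauchy--Schwarz shows that $e_t\le b_t+4L\beta_t$.
\end{proof}

\paragraph{Bounding the three terms}
We need only one fact about estimated occupancy measures.

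\begin{lemma}\label{lem:hellinger}
Let $\varepsilon_t=2\sum_{k<L}\|\sqrt{q_t}\,\beta_t\|_k$.
In a good episode, $\|\sqrt{q'}-\sqrt{q_t}\|_k\le\varepsilon_t$ for every $k$ and both $q'\in\{\hq_t,q_t^\circ\}$.
Moreover, $\E\sum_{t=1}^T\varepsilon_t^2\le K$.
\end{lemma}

Together with Lemma~\ref{lem:ftrl} and Cauchy--Schwarz, it gives the following bounds.

\begin{lemma}\label{lem:terms}
The terms of Lemma~\ref{lem:decomp} satisfy
\begin{align*}
\EstReg&\le9L\sqrt{LBD}+13LK,\\
\Bias&\le5L\sqrt{KD},\\
\Err&\le8L\sum_{(s,a)\in X}\sqrt{|S_{k(s)+1}|\,\iota\,W(s,a)}\ \le\ 8L\sqrt{KD}.
\end{align*}
\end{lemma}

\begin{proof}[Proof of Theorems~\ref{thm:main} and~\ref{thm:full}]
Since $LB\le K$, Lemmas~\ref{lem:decomp} and~\ref{lem:terms} give
\[
\Reg_T(\pi)\le22L\sqrt{KD}+15LK.
\]
If $D\ge K$, this is at most $37L\sqrt{KD}$.
If $D<K$, then \eqref{eq:weights} gives $\Reg_T(\pi)\le\sum_XW\le LD\le L\sqrt{KD}$.
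This proves~\eqref{eq:main}, and $D\le T$ gives the adversarial bound.

Now assume Condition~\eqref{eq:condition} and take $\pi=\pi^\star$.
Write $R=\Reg_T(\pi^\star)$, which we may assume is nonnegative, and let
\[
G=\sum_{s,\,a\ne\pi^\star(s)}\Delta(s,a)W(s,a).
\]
By~\eqref{eq:weights}, the condition says that $G\le R+C$, and a union bound gives $D\le G/\gapmin$.
So \eqref{eq:main} yields $R\le37\sqrt{UG}$ for the $U$ of Theorem~\ref{thm:main}.

With full information, $\Bias=0$.
We split the sum that bounds $\Err$ according to whether $a=\pi^\star(s)$, and apply Cauchy--Schwarz to each part.
Layer $k$ has $|S_k|$ pairs with $a=\pi^\star(s)$, and $\sum_{X_k}W\le D$.
Hence
\[
\Err\le8L\sum_{k<L}\sqrt{|S_k||S_{k+1}|\,\iota D}+8L\sqrt{G\sum_{s,\,a\ne\pi^\star(s)}\frac{|S|\,\iota}{\Delta(s,a)}}.
\]
By~\eqref{eq:elementary}, the first term is at most $8L|S|\sqrt{\iota D}$.
Adding the bound on $\EstReg$ and using $D\le G/\gapmin$ gives $R\le25\sqrt{UG}+15LK$ for the $U$ of Theorem~\ref{thm:full}.

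In both cases $R\le c\sqrt{U(R+C)}+M$, where $c\le37$ and $M$ equals $0$ or $15LK$ respectively.
Since $c\sqrt{UR}\le(R+c^2U)/2$, we conclude that $R\le c^2U+2c\sqrt{UC}+2M$.
\end{proof}

\section{Conclusions}

The best-of-both-worlds theorem for unknown transitions follows from one run of FTRL, one Bellman identity, and one Hellinger estimate.
The shorter argument also improves the bounds.
Under bandit feedback it gives $\otil(L|S|\sqrt{|A|T})$ regret for all losses and $\otil(L^2|S|^2|A|/\gapmin)$ regret for i.i.d.\ losses, with no further additive terms.

As in the original theorem, the stochastic guarantee is stated against $\pi^\star$ and needs a positive gap for every other action.
It would be interesting to remove these restrictions, and to learn whether an inequality like~\eqref{eq:main} can hold with the minimax coefficient $L\sqrt{|S||A|}$.

\appendix

\section{FTRL over Advantage Functions (Proof of Lemma~\ref{lem:ftrl})}\label{app:ftrl}

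\paragraph{Part (a)}
The recursion~\eqref{eq:advantage} is linear, and its coefficients are fixed before episode $t$.
So $\E_t\hQ_t$ and $\E_t\hV_t$ are the value functions of the loss $\E_t\hl_t\in[0,1]^X$ under a sub-transition.
They therefore lie in $[0,L]$.

\paragraph{Part (b)}
Let $Y_k=\sum_{X_k}\hq_t\hQ_t=\sum_{X_k}\hq_t\hV_t$ and $Y_L=0$.
By (ii), and because $P_t^-\le\hP_t$ and $\hV_t\ge0$,
\[
Y_k\le1+\sum_{X_k}\hq_t\cdot(\hP_t\hV_t)=1+Y_{k+1}.
\]
Thus $\xi=\hq_tg_t$ is a difference of two nonnegative vectors, each with sum at most $L$ on every layer.
It follows that
\begin{equation}\label{eq:range}
|\xi|\le L,\qquad z_t\le L\sum_X|\xi|\le2L^3.
\end{equation}
At each state $\sum_a\xi(s,a)=0$, so $|\xi(s,\pi(s))|\le\sum_{a\ne\pi(s)}|\xi(s,a)|$.
Hence
\[
z_t\le2L\sum_{s,\,a\ne\pi(s)}|\xi(s,a)|\le2L\sum_{s,\,a\ne\pi(s)}\hq_t(s,a)\big(\hQ_t(s,a)+\hV_t(s)\big).
\]
Applying $\E_t$ and part (a) proves (b).

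\paragraph{Part (c)}
Take a positive $q\in\Omega_t$ and put $\rho=q/\hq_t$.
First-order optimality of $\hq_t$ gives
\[
F_t(q)-F_t(\hq_t)\ge\frac1{\eta_t}\sum_X(\rho-1-\ln\rho).
\]
Since $\phi\ge0$, $\eta_{t+1}\le\eta_t$, and $\sum_X\xi=0$, we also have $F_{t+1}(q)-F_t(q)\ge\inner{q,g_t}=\sum_X(\rho-1)\xi$.
Adding the two inequalities,
\[
F_{t+1}(q)-F_t(\hq_t)\ge\frac1{\eta_t}\sum_X\big[(1+\eta_t\xi)(\rho-1)-\ln\rho\big]
\ge\frac1{\eta_t}\sum_X\big[\ln(1+\eta_t\xi)-\eta_t\xi\big]\ge-\eta_tz_t.
\]
Here $|\eta_t\xi|\le1/2$ by~\eqref{eq:range} and $\eta_t\le1/(2L)$.
The second step is $y-1\ge\ln y$ at $y=(1+\eta_t\xi)\rho$, and the third is $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$.

Use this with $q=\hq_{t+1}$ for $t<n$ and with $q=u$ for $t=n$.
Summing and using $F_1\ge0$ gives $F_{n+1}(u)\ge-\sum_{t\le n}\eta_tz_t$, that is,
\[
-\sum_{t\le n}\inner{u,g_t}\le\frac{\phi(u)}{\eta_{n+1}}+\sum_{t\le n}\eta_tz_t.
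\]
Let $Z=\sum_{t\le n}z_t$.
The first term on the right is at most $2LB+\sqrt{BZ}$.
By~\eqref{eq:range} we have $z_t\le4L^2B$, so $\eta_t\le\sqrt{B/(z_1+\dots+z_t)}$.
The second term is then at most $2\sqrt{BZ}$ by~\eqref{eq:elementary}. \qed

\section{Proofs for the Unknown Transition}\label{app:unknown}

\subsection{Confidence Set (Lemma~\ref{lem:good})}

Let $\bar p$ be the mean of $m\ge1$ independent Bernoulli$(p)$ variables.
The Chernoff bound \citep[Theorem~1]{hoeffding63} gives $\Pr[\mathrm{kl}(\bar p,p)>x]\le2e^{-mx}$ for $x>0$, where $\mathrm{kl}$ is the binary relative entropy.
Relative entropy dominates the squared Hellinger distance, so $\mathrm{kl}(\bar p,p)\ge(\sqrt{\bar p}-\sqrt p)^2$.
With $\lambda=\ln(T|S||A|)\ge1$, we obtain the following bound, whose square-root form goes back to \citet{okamoto59}:
\[
\Pr\Big[\,|\sqrt{\bar p}-\sqrt p|>\sqrt{2\lambda/m}\,\Big]\le\frac{2}{(T|S||A|)^2}.
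\]
We may draw the successive next states of each pair $(s,a)$ in advance, as an i.i.d.\ sequence.
A union bound over at most $|S|^2|A|$ triples and over $1\le m\le T$ has failure probability at most $2/T$.

Suppose that no failure occurs, and let $m=m_t(s,a)\ge1$.
We have $|\sqrt{P^\sharp}-\sqrt P|\le\sqrt{|P^\sharp-P|}\le1/\sqrt T\le\sqrt{\lambda/m}$.
So both $\sqrt P$ and $\sqrt{P^\sharp}$ differ from $\sqrt{\bar P_t}$ by at most
\[
(\sqrt2+1)\sqrt{\lambda/m}\le(2+\sqrt2)\sqrt{\lambda/(m+1)}\le r_t(s,a).
\]
If $m=0$, the same conclusion holds because $r_t(s,a)\ge1$.
Hence every episode is good. \qed

\subsection{Occupancy Measures in Hellinger Distance (Lemma~\ref{lem:hellinger})}

Write $q'=q^{P',\pi_t}$ with $P'\in\{\hP_t,P_t^\circ\}$, and let $h_k=\|\sqrt{q'}-\sqrt{q_t}\|_k$.
The two measures share a policy, so $h_k^2=\sum_{s\in S_k}\big(\sqrt{q'(s)}-\sqrt{q_t(s)}\big)^2$ and $h_0=0$.
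For $s'\in S_{k+1}$, the number $\sqrt{q'(s')}$ is the Euclidean norm of the vector $\big(\sqrt{q'(s,a)P'(s'|s,a)}\big)_{(s,a)\in X_k}$, and likewise for $q_t$ and $P$.
Let $\|\cdot\|$ be the Euclidean norm on $X_k\times S_{k+1}$.
Two uses of the triangle inequality give
\begin{align*}
h_{k+1}\le\big\|\sqrt{q'P'}-\sqrt{q_tP}\big\|
&\le\big\|(\sqrt{q'}-\sqrt{q_t})\sqrt{P'}\big\|+\big\|\sqrt{q_t}\,(\sqrt{P'}-\sqrt P)\big\|\\
&\le h_k+2\|\sqrt{q_t}\,\beta_t\|_k.
\end{align*}
The last step uses~\eqref{eq:close} and the fact that $P'$ is a sub-transition.
The first claim follows by induction.

For each pair $(s,a)$, the denominators at successive visits below are $1,2,3,\dots$, so
\[
\E\sum_{t=1}^T\frac{q_t(s,a)}{m_t(s,a)+1}=\E\sum_{t=1}^T\frac{\I_t(s,a)}{m_t(s,a)+1}\le1+\ln T\le\frac\iota4.
\]
Hence $\E\sum_t4\|\sqrt{q_t}\,\beta_t\|_k^2\le|S_k||S_{k+1}||A|\iota^2$.
By Minkowski's inequality and~\eqref{eq:elementary},
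\[
\Big(\E\sum_t\varepsilon_t^2\Big)^{1/2}\le\sum_{k<L}\sqrt{|S_k||S_{k+1}||A|}\;\iota\le\sqrt K,
\]
which is the second claim. \qed

\subsection{The Three Terms (Lemma~\ref{lem:terms})}

\paragraph{$\EstReg$}
Let $u=(1-\frac1T)q^\pi+\frac1Tq^\sharp$.
By convexity $u\in\Omega_\sigma$, and $\phi(u)\le|S||A|\ln(T^2|S||A|)\le B$.
The entries of $|u-q^\pi|$ sum to at most $2L/T$, and $|\E_tg_t|\le L$ by Lemma~\ref{lem:ftrl}(a).
So replacing $q^\pi$ by $u$ changes $\EstReg$ by at most $2L^2$.

Next, $\hq_t\le2q_t+2(\sqrt{\hq_t}-\sqrt{q_t})^2$.
By~\eqref{eq:weights} and Lemma~\ref{lem:hellinger}, on each layer $\hq_t$ gives mass at most $2(d_t+\varepsilon_t^2)$ to the pairs with $a\ne\pi(s)$.
Lemma~\ref{lem:ftrl}(b) then gives $\E_tz_t\le8L^3(d_t+\varepsilon_t^2)$ in good episodes.
By Lemma~\ref{lem:ftrl}(c), Jensen's inequality, and $LB\le K$,
\[
\EstReg\le2L^2+2LB+3\sqrt{8L^3B(D+K)}\le9L\sqrt{LBD}+13LK.
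\]

\paragraph{$\Bias$}
Only bandit feedback needs an argument.
Since $0\le b_t\le1$ and $q_t^\circ\le\hq_t$,
\[
\sqrt{q_t}\,b_t\le\big|\sqrt{q_t}-\sqrt{\hq_t}\big|+\frac{\hq_t-q_t^\circ}{\sqrt{\hq_t}}
\le\big|\sqrt{q_t}-\sqrt{\hq_t}\big|+2\big(\sqrt{\hq_t}-\sqrt{q_t^\circ}\big).
\]
So $\|\sqrt{q_t}\,b_t\|_k\le5\varepsilon_t$ by Lemma~\ref{lem:hellinger}.
Cauchy--Schwarz and~\eqref{eq:weights} give $\sum_{X_k}w_tb_t\le\sqrt{d_t}\,\|\sqrt{q_t}\,b_t\|_k$.
Summing over layers and applying Cauchy--Schwarz again,
\[
\Bias\le5L\,\E\sum_t\varepsilon_t\sqrt{d_t}\le5L\sqrt{KD}.
\]

\paragraph{$\Err$}
Fix $(s,a)$ and drop it from the notation.
Let $y_t=\I_tw_t/q_t$, with $y_t=0$ if $q_t=0$.
Then $\E_ty_t=w_t$ and $0\le y_t\le\I_t$, so $y_1+\dots+y_t\le m_t+1$.
By~\eqref{eq:elementary} and Jensen's inequality,
\[
\E\sum_{t=1}^T\frac{w_t}{\sqrt{m_t+1}}=\E\sum_{t=1}^T\frac{y_t}{\sqrt{m_t+1}}\le2\,\E\sqrt{y_1+\dots+y_T}\le2\sqrt W.
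\]
Multiplying by $4L\sqrt{|S_{k(s)+1}|\,\iota}$ and summing over $(s,a)$ proves the first bound on $\Err$.
For the second, Cauchy--Schwarz and~\eqref{eq:weights} give $\sum_{X_k}\sqrt W\le\sqrt{|S_k||A|D}$.
By~\eqref{eq:elementary}, the first bound is therefore at most $8L|S|\sqrt{|A|\iota D}\le8L\sqrt{KD}$. \qed

\end{document}
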